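\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{User Association in Dense mmWave Networks Under Arbitrary Arrivals: A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider user association in a dense millimeter wave (mmWave) network whose $K$ base stations (BSs) are modeled as parallel exponential queues with arbitrary rates. The arrival times are arbitrary, provided that they do not depend on the service randomness. An online policy is compared with the best policy that knows all the arrival times in advance and whose BSs run at $1-\varepsilon$ times the speed, where $0\le\varepsilon\le1/2$. We prove that, for mean delay, the best ratio that can be guaranteed on all networks with at most $K$ BSs is $\Theta(\min\{K,1/\varepsilon\}^{1/3})$. An explicit policy attains the upper bound, even if the benchmark may also hand users over for free. The lower bound holds for all randomized policies and needs only two distinct rates. Holding costs that differ by a factor of at most $\kappa$ multiply the upper bound by $\kappa$, and for $\varepsilon=0$, linear growth in $\kappa$ is unavoidable. In contrast, for $\varepsilon=0$, a Whittle index policy designed for a fixed load can have an unbounded ratio with two BSs.
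\end{abstract}

\section{Introduction}
Millimeter wave (mmWave) links offer high data rates over short distances, so a small area is often covered by many base stations (BSs) of unequal speeds. The traffic in such an area is rarely steady. A lecture ends or a bus arrives, a crowd of users appears at once, and a quiet spell of unknown length follows. Each user has to be associated with a BS on arrival, before the subsequent traffic is known.

Singh, Borkar and Kasbekar~\cite{SBK} modeled this association problem as routing to parallel queues with memoryless service and a known, constant arrival probability. They proposed a Whittle index~\cite{Whittle} policy, which beat five other policies in their simulations. To test its robustness, they also redrew the arrival probability independently in every slot. The resulting arrivals, however, again form a Bernoulli process with a constant parameter. The question behind that experiment therefore remains: \emph{how well can users be associated when the load really varies, in a way that is not known in advance?}

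For identical BSs, the answer is classical. Joining the shortest queue is optimal for every arrival sequence~\cite{Winston,Weber}, so knowledge of the future has no value. For unequal rates, we are not aware of any guarantee of this kind.

In this paper, we answer the question up to constant factors, for mean delay in the continuous-time version of the model of~\cite{SBK}. Our benchmark knows all the arrival times, but not the future service completions. It runs at $1-\varepsilon$ times our speed, so $\varepsilon\in[0,1/2]$ measures our spare capacity, and $\varepsilon=0$ is allowed. With $K$ BSs, let $\Lambda=\min\{K,1/\varepsilon\}$. Our results are as follows.
\begin{itemize}
\item We design a policy whose mean delay is $O(\Lambda^{1/3})$ times that of the benchmark, for all rates and all arrival sequences (Theorem~\ref{T1}). The constant is absolute, and the benchmark may even use free handovers. If the rates are within a factor of two of each other, the policy is simply the throughput based policy considered in~\cite{SBK,Gupta}.
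\item No online policy can guarantee a ratio of smaller order (Theorem~\ref{T2}). This is so even with only two rates, whose ratio is any fixed number in $(1,2]$. Thus, the worst-case value of knowing the future jumps from a factor of $1$ to a factor of order $K^{1/3}$ as soon as the rates may differ.
\item For $\varepsilon=0$, five of the six policies simulated in~\cite{SBK} have an unbounded ratio on two BSs with unequal rates. They include the Whittle index policy, designed for any fixed arrival rate below both service rates. The sixth, the throughput based policy, can lose a factor of order $K$ when the rates are far apart (Theorem~\ref{T3}).
\end{itemize}
We also bound the effect of unequal holding costs (Corollary~\ref{Cor} and Theorem~\ref{T3}).

Section~\ref{S2} reviews earlier work, and Section~\ref{S3} formulates the problem. Section~\ref{S4} defines our policy, which is analyzed in Sections~\ref{S5} and~\ref{S6}. Section~\ref{S7} proves the matching lower bound. Section~\ref{S8} examines other policies, and Section~\ref{S9} concludes.

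\section{Related Work}\label{S2}
\subsection{Association and Routing Under Stationary Arrivals}
Index policies for routing to parallel queues were developed in~\cite{NM,Argon,BP} and applied to mmWave association in~\cite{SBK}. The stability of simple association rules was studied in~\cite{Gupta}. The throughput based rule is known in queueing theory as shortest expected delay routing. Optimality results for unequal rates are mostly asymptotic, in heavy traffic~\cite{Foschini} or with many servers~\cite{BM}; see~\cite{vK} for a recent account.

\subsection{Routing and Scheduling Under Arbitrary Arrivals}
The closest result to ours is that of Weber~\cite{Weber}, who extended the optimality of the shortest queue rule for identical servers~\cite{Winston} to arbitrary arrivals.

Our benchmark is that of stochastic online scheduling~\cite{MUV,GMUX}, where constant ratios are known for exponential job sizes when the objective is the sum of completion times. Completion times are measured from time zero rather than from arrival, so these results do not bound delay.

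Comparison with a slower benchmark is due to Kalyanasundaram and Pruhs~\cite{KP}. With extra speed $\varepsilon>0$, the ratio $O(1/\varepsilon)$ is achievable for delay if job sizes are revealed on arrival~\cite{AGK}, and $O(1/\varepsilon^2)$ is achievable with unknown sizes if jobs may migrate~\cite{IKMP}. These two results allow arbitrary sizes and unrelated machines.

\subsection{Differences Between This Work and Prior Work}
Our policy neither sees job sizes nor migrates users, and it needs no extra speed. Our bounds hold for every $K$, and they are tight in both $K$ and $\varepsilon$.

\begin{remark}
Two ingredients of the proofs have well-known precedents. Using one Lyapunov function for queue imbalance and another for total backlog is the drift method of~\cite{ES}, which was developed for stationary systems. Creating a difference in backlog and then preserving it with a stream of arrivals is a standard route to lower bounds for delay~\cite{MPT,LR}.
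\end{remark}

\section{Model, Problem Formulation, and Background}\label{S3}
\subsection{Model and Problem Formulation}
There are $K$ mmWave BSs (mBSs), with rates $r_1\ge\cdots\ge r_K>0$. Let $X^i(t)$ be the number of users at mBS $i$, and let $N=\sum_iX^i$. The network starts empty. Each mBS $i$ has an independent Poisson clock of rate $r_i$. When it rings, one user leaves mBS $i$, if there is one. This is the short-slot counterpart of the Bernoulli departures in~\cite{SBK}; all our results are for continuous time.

An \emph{arrival sequence} is a finite list $\bt=(t_1\le t_2\le\cdots)$ of deterministic nonnegative times. Users with equal arrival times are presented one after another. Each user must be assigned to one mBS on arrival, and stays there. An \emph{online} policy knows the network parameters and the past, and may randomize. With holding costs $C_i>0$, the cost of a policy $\pi$ is
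\[
J^\pi(\bt)=\Ex\int_0^\infty\sum_{i=1}^K C_iX^i(t)\,dt .
\]
\emph{Unless stated otherwise, $C_i=1$ for all $i$.} The cost is then the expected total delay of the users.

Fix $\varepsilon\in[0,1/2]$ and consider the network with rates $(1-\varepsilon)r_i$. Let $\OPT_\varepsilon(\bt)$ be the infimum of the cost in this network over association policies that know $\bt$ in advance, but do not know the future of the clocks. Let $\OPT^{\rm h}_\varepsilon(\bt)\le\OPT_\varepsilon(\bt)$ be the infimum when users may also be handed over between mBSs at any time. The \emph{competitive ratio} of $\pi$ is
\[
\sup_{\bt}\ J^\pi(\bt)/\OPT_\varepsilon(\bt).
\]
Throughout, $\Lambda=\min\{K,1/\varepsilon\}$, where $1/0=\infty$, and $x^+=\max(x,0)$. The letter $c$ denotes an absolute positive constant, which may change from line to line. Integrals without limits are over all time.

\subsection{Background on the Throughput Based Policy}
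This policy assigns an arriving user to an mBS that minimizes $(X^i+1)/r_i$. Ties are broken by an ordering of the mBSs, which is either fixed or drawn independently for each user.

The policy is \emph{monotone}: if $x\le x'$ componentwise, the inequality persists when one user is added to each state, with the same tie-breaking order. Indeed, if $i$ is chosen in state $x$ and $x_i=x_i'$, then $i$ is also chosen in state $x'$. Common clock rings preserve the inequality too. Hence, extra arrivals can only lengthen the queues.

\section{Tiered Association Policy}\label{S4}
Let $\nu_\ell=2^{-\ell}r_1$. Tier $1$ consists of the mBSs with rates in $[\nu_1,2\nu_1]$, and tier $\ell\ge2$ of those with rates in $[\nu_\ell,2\nu_\ell)$. Empty tiers are ignored. Let tier $\ell$ have $n_\ell$ mBSs and total rate $S_\ell$. Define
\[
\theta_\ell=\max\Big\{\Big(\frac{n_\ell}{\Lambda}\Big)^{1/3},\frac{n_\ell}{\Lambda}\Big\},\qquad
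g_\ell(d)=\frac{d}{\nu_\ell}+\theta_\ell\frac{d}{S_\ell-d},\quad 0\le d<S_\ell .
\]
The two terms of $g_\ell(d)$ account for the users in service and the users waiting when the tier carries traffic at rate $d$. For $m\ge0$, let
\begin{equation}\label{sigma}
\sigma(m)=\max\Big\{\sum_\ell d_\ell:\ \sum_\ell g_\ell(d_\ell)\le m\Big\}.
\end{equation}
Each $g_\ell$ is strictly convex and increases from $0$ to $\infty$. So the maximizer $(d_\ell(m))_\ell$ is unique and continuous in $m$, and it can be found by a one-dimensional search for the Lagrange multiplier. The function $\sigma$ is concave and strictly increasing, with $0\le\sigma(m)\le r_1m$. Put
\[
U_\ell(m)=\int_0^m\frac{d_\ell(v)}{\sigma(v)}\,dv,\qquad\text{so that}\qquad\sum_\ell U_\ell(m)=m .
\]

The \emph{tiered policy} keeps one real counter $m(t)$, initially $0$. Between arrivals, $m'=-\sigma(m)$. When a user arrives and the counter is $m$, the policy does the following:
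\begin{enumerate}
\item It draws tier $\ell$ with probability $U_\ell(m+1)-U_\ell(m)$, independently of everything else.
\item It applies the throughput based policy within that tier.
\item It increases the counter by $1$.
\end{enumerate}
The counter is a deterministic function of the past arrival times. If $r_1\le2r_K$, there is only one tier, and the policy is the throughput based policy for every $\varepsilon$.

\section{Analysis of a Single Tier}\label{S5}
In this section, we prove two lemmas about the throughput based policy on $n$ mBSs with rates in $[1,2]$ and total rate $S\le2n$.

At each time $t_k$, a user arrives with a deterministic probability $p_k$, independently of the past. We are also given deterministic functions $u\ge0$ and $0\le d<S$ with the following properties. The function $u$ starts from $0$, jumps by $p_k$ at $t_k$, and otherwise satisfies $u'=-d$. Also, $u(t)\to0$ and $\int u<\infty$. Thus, $u$ is the content of a fictitious buffer that smooths the arrivals into a flow of rate $d$. Let
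\[
A=\sum_kp_k=\int d,\qquad \Gamma=A+\int u .
\]

Let $b$ be the total rate of the nonempty mBSs, and let $I=S-b$. For the analysis only, we add \emph{phantom} users, which arrive with intensity
\[
\lambda=(b/2-d)^+
\]
and are treated like the others. By monotonicity, it suffices to bound the cost of this enlarged system. All the state variables below, including $b$, refer to it.

Since $\lambda\le b/2$, each event that is a departure or a phantom arrival is a phantom arrival with conditional probability at most $1/3$. So the total number of users has exponential tails, and the system eventually empties. This justifies the uses of Dynkin's formula below and shows that $J:=\Ex\int N$ is finite. Counting departures gives $\Ex\int b=A+\Ex\int\lambda$, and hence
\begin{equation}\label{busy}
\Ex\int b\le2A .
\end{equation}

Let $y_i=X^i/r_i$, $w_i=r_i/S$ and $Y_k=\sum_iw_iy_i^k$. Note that $Y_1=N/S$. The first lemma shows that little capacity is idle while the backlog is large.

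\begin{lemma}\label{L1}
$\Ex\int I\,(Y_1+Y_3)\le c\,\Gamma$.
\end{lemma}
\begin{proof}
For $k\in\{2,4\}$, let $D_k=\sum_{i,j}w_iw_j(y_i-y_j)^k$. Since $D_2$ is twice a variance,
\begin{equation}\label{var}
D_2\le2\sum_jw_j(y_j-z)^2\quad\text{for every real }z .
\end{equation}
We use the Lyapunov function
\[
W=SD_4+32\,uD_2 .
\]

\emph{Arrivals.} Suppose that a user joins mBS $i$. Put $f_j=y_j+1-y_i-1/r_i$. By the choice of $i$ and since $r_j\ge1$, we have $f_j\ge0$ for all $j$. By convexity, the resulting change $\Delta D_k$ satisfies
\[
S\Delta D_k=2r_i\sum_{j\ne i}w_j\big[(y_i+r_i^{-1}-y_j)^k-(y_i-y_j)^k\big]\le2k\sum_jw_j(1-f_j)^{k-1},
\]
where the added term $j=i$ is nonnegative. The function $8(1-f)^3+64f^2$ is bounded above on $f\ge0$. So \eqref{var} gives
\begin{equation}\label{arr}
S\Delta D_2\le4,\qquad S\Delta D_4+32D_2\le c .
\end{equation}

By \eqref{arr}, the conditional mean of the jump of $W$ at $t_k$ is at most $cp_k+128p_k(u+p_k)/S$, where $u$ is the value just before the jump. The jumps of $u^2$ are at least $p_k(u+p_k)$, and they sum to $2\int ud\le2S\int u$. So these jumps of $W$ have total mean at most $c\Gamma$.

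Again by \eqref{arr}, phantom arrivals contribute at most $c\lambda-32\lambda D_2+64u$ to the drift of $W$.

\emph{Departures.} For $r\ge1$ and real $e$,
\[
r[(e-r^{-1})^4-e^4]\le-4e^3+8e^2+3,\qquad r[(e-r^{-1})^2-e^2]\le-2e+1 .
\]
Also, for $k\in\{2,4\}$,
\[
\sum_{i:X^i>0}\sum_jr_iw_j(y_i-y_j)^{k-1}=IY_{k-1},
\]
because the terms with $X^j>0$ cancel in pairs. Hence, departures contribute at most $-8IY_3+16SD_2+6b$ to the drift of $SD_4$, and at most $2b/S\le2$ to the drift of $D_2$.

\emph{Total drift.} The decrease of $u$ contributes $-32dD_2$. Writing $S=I+b$, we see that the drift of $W$ between the times $t_k$ is at most
\[
-8IY_3+16ID_2+\big(16b-32(d+\lambda)\big)D_2+c(b+u).
\]
The third term is nonpositive by the definition of $\lambda$. Next, $D_2\le2Y_2$, and $32y^2+y\le7y^3+c\one\{y>0\}$ for $y\ge0$. Therefore,
\[
16ID_2+IY_1\le7IY_3+cIb/S\le7IY_3+cb .
\]
So the drift is at most $-I(Y_1+Y_3)+c(b+u)$. Since $W$ is nonnegative and starts from $0$, Dynkin's formula and \eqref{busy} complete the proof.
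\end{proof}

\begin{lemma}\label{L2}
For all $L,M\ge1$,
\[
J\le c\Big(L+\frac{n}{LM}\Big)\Gamma+cM\int\frac{d}{S-d}.
\]
\end{lemma}
\begin{proof}
Let $Z=(N-u-LS)^+$. We use the Lyapunov function $Z^3$. If $N-u$ changes by $\delta\in[-1,1]$, then $Z^3$ changes by at most $3Z^2\delta+3(Z+1)\delta^2$.

At $t_k$, the change $\delta$ has conditional mean $0$ and conditional second moment at most $p_k$. So the mean jump of $Z^3$ is at most $3p_k\Ex(N+1)$, where $N$ is the value just before the jump. Each step of $N$ from $j-1$ to $j$ is matched by a later step from $j$ to $j-1$. Hence, these mean jumps sum to at most $3\Ex\int Nb\le3SJ$.

Between the times $t_k$, the drift of $Z^3$ is at most
\[
3Z^2(d+\lambda-b)+3(Z+1)(\lambda+b)\le3Z^2\Big(I-\frac{S-d}{2}\Big)+9SN .
\]
Here we used $d+\lambda=\max\{d,b/2\}\le(S+d)/2$, and the fact that $b=0$ when $N=0$.

If $Z>0$, then $N\ge LS$. So Jensen's inequality gives $Z^2\le N^3/(LS)\le S^2Y_3/L$. By Dynkin's formula and Lemma~\ref{L1},
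\begin{equation}\label{Zbound}
\Ex\int\frac{Z^2(S-d)}{S}\le\frac{2S}{L}\,\Ex\int IY_3+8J\le\frac{cn}{L}\Gamma+8J .
\end{equation}

Finally,
\[
N=IY_1+\frac{Nb}{S}\le IY_1+u+Lb+\frac{Zb}{S},
\]
and, by the inequality of arithmetic and geometric means,
\[
\frac{Zb}{S}\le\frac{Z^2(S-d)}{16MS}+\frac{4Mb^2}{S(S-d)}
\le\frac{Z^2(S-d)}{16MS}+4M\Big(\frac bS+\frac d{S-d}\Big).
\]
By \eqref{busy}, $\Ex\int b/S\le2\int d/(S-d)$. Integrating and using Lemma~\ref{L1}, \eqref{busy} and \eqref{Zbound}, we obtain
\[
J\le cL\Gamma+\frac{cn}{LM}\Gamma+\frac J2+12M\int\frac d{S-d}.
\]
Since $J<\infty$, the lemma follows.
\end{proof}

\section{Competitiveness of the Tiered Policy}\label{S6}
In this section, we compare the counter with the benchmark and then prove the upper bound. The comparison must capture the capacity that any policy loses to random fluctuations. We do so by running the benchmark twice.

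Fix $\bt$ and a policy of finite cost for the slower network, which may know $\bt$ and use handovers. Run it twice on $\bt$, with independent clocks and independent randomization. Let $N_1$ and $N_2$ be the two total backlogs, and put
\[
Q=\max\{N_1,N_2\},\qquad q(t)=\Ex Q(t).
\]
Then $\Ex N_1\le q\le2\Ex N_1$. The function $q$ jumps by exactly $1$ for each arriving user, and is absolutely continuous between arrivals.

\begin{lemma}\label{L3}
There is an absolute constant $c_0$ such that $-q'\le\sigma(c_0q)$ almost everywhere.
\end{lemma}
\begin{proof}
Let $H(j)=r_1+\cdots+r_{\min\{j,K\}}$ for integers $j\ge0$, and interpolate linearly. Then $H$ is concave and nondecreasing. A run with $j$ users has departure intensity at most $(1-\varepsilon)H(j)$. Almost surely, the two runs have no simultaneous departures, so $Q$ cannot decrease while $N_1=N_2$. Thus,
\begin{equation}\label{qrate}
-q'\le(1-\varepsilon)\,\Ex\big[H(Q)\one\{N_1\ne N_2\}\big].
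\end{equation}
By \eqref{sigma}, it suffices to find $(d_\ell)$ with $\sum_\ell d_\ell\ge-q'$ and $\sum_\ell g_\ell(d_\ell)\le c_0q$.

Call tier $\ell$ \emph{large} if $n_\ell>\Lambda$, and \emph{small} otherwise. A small tier has $\theta_\ell=(n_\ell/\Lambda)^{1/3}\le1$. If tier $\ell$ is large, then $\Lambda=1/\varepsilon$ and $\theta_\ell=\varepsilon n_\ell$, so
\begin{equation}\label{large}
g_\ell(d)\le2d/\nu_\ell\qquad\text{for }d\le(1-\varepsilon)S_\ell .
\end{equation}

If $q\le1/4$, take $d_1=(1-\varepsilon)r_1q$ and $d_\ell=0$ for $\ell>1$. Then $d_1\ge-q'$ by \eqref{qrate}, and $g_1(d_1)\le4q$ whether tier $1$ is large or small.

Now let $q>1/4$. With probability at least $1/2$, $N_1$ lies in $[0,2q]$, which contains at most $6q$ integers. By the Cauchy--Schwarz inequality,
\[
\Pr(N_1=N_2)\ge\beta:=\frac1{24q}.
\]
Let $j=\lceil2q\rceil\le6q$ and $s=H(j)$. By concavity, there are $\alpha,\alpha'\ge0$ with $H(x)\le\alpha+\alpha'x$ for all $x\ge0$ and $\alpha+\alpha'j=s$. Since $q\le(1-\beta)j$, \eqref{qrate} gives
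\begin{equation}\label{qrate2}
-q'\le(1-\varepsilon)\big(\alpha(1-\beta)+\alpha'q\big)\le(1-\varepsilon)(1-\beta)s .
\end{equation}

Call the $\min\{j,K\}$ fastest mBSs \emph{selected}. Let $s_\ell$ be the total rate of the selected mBSs in tier $\ell$. Then $\sum_\ell s_\ell=s$ and $\sum_\ell s_\ell/\nu_\ell\le2j\le12q$. Put $a_\ell=(\theta_\ell s_\ell/s)^{1/2}$ for small tiers, and $a_\ell=0$ for large tiers.

We claim that $\sum_\ell a_\ell\le c_*$ for an absolute constant $c_*$. Let $z_\ell=\Lambda\nu_\ell/s$. For a small tier, $a_\ell^2\le s_\ell/s\le\min\{1,2z_\ell\}$. If all its mBSs are selected, then $n_\ell\nu_\ell\le s$, and so also $a_\ell^2\le\theta_\ell\le z_\ell^{-1/3}$. At most one tier is partly selected. Hence,
\[
\sum_\ell a_\ell\le1+\sum_\ell\min\big\{(2z_\ell)^{1/2},z_\ell^{-1/6}\big\}.
\]
This is bounded, because the $z_\ell$ are distinct terms of a geometric sequence with ratio $1/2$.

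Take
\[
d_\ell=(1-\varepsilon)\big(s_\ell-\beta sa_\ell/c_*\big)^+ .
\]
Then $\sum_\ell d_\ell\ge-q'$ by \eqref{qrate2}. For a small tier with $d_\ell>0$, we have $S_\ell-d_\ell\ge\beta sa_\ell/c_*>0$, so
\[
\theta_\ell\frac{d_\ell}{S_\ell-d_\ell}\le\frac{c_*\theta_\ell s_\ell}{\beta sa_\ell}=\frac{c_*a_\ell}{\beta}.
\]
Together with \eqref{large}, this gives $\sum_\ell g_\ell(d_\ell)\le24q+24c_*^2q$.
\end{proof}

\begin{lemma}\label{L4}
$\int m\le2(1+c_0)\,\OPT^{\rm h}_\varepsilon(\bt)$.
\end{lemma}
\begin{proof}
The jumps of $m$ and $q$ coincide. So $v=m-q$ is locally absolutely continuous, with $v(0)=0$. The right derivative $\sigma'_+$ is positive, since $\sigma$ is concave and strictly increasing on $[0,\infty)$. Let
\[
\Psi(x)=\int_0^{x^+}\frac{dz}{\sigma'_+(z)} .
\]
This function is nonnegative and locally Lipschitz. Almost everywhere on $\{v>0\}$, Lemma~\ref{L3}, the inequality $m\ge v$ and concavity give
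\[
\frac{d}{dt}\Psi(v)\le\frac{\sigma(c_0q)-\sigma(v)}{\sigma'_+(v)}\le c_0q-v .
\]
Almost everywhere on $\{v\le0\}$, the derivative is $0$. Integrating gives $\int v^+\le c_0\int q$, and hence $\int m\le(1+c_0)\int q\le2(1+c_0)\Ex\int N_1$. Take the infimum over benchmark policies.
\end{proof}

We can now prove the upper bound.

\begin{theorem}\label{T1}
Let the holding costs be equal. For every $K$, all rates, every $\varepsilon\in[0,1/2]$ and every arrival sequence $\bt$, the tiered policy satisfies
\[
J^{\rm tier}(\bt)\le c\,\Lambda^{1/3}\,\OPT^{\rm h}_\varepsilon(\bt),
\]
where $c$ is an absolute constant. In particular, the throughput based policy satisfies this bound if $r_1\le2r_K$.
\end{theorem}
\begin{proof}
Let $u_\ell(t)=U_\ell(m(t))$. At each arrival, $u_\ell$ jumps by the probability that tier $\ell$ is drawn. Between arrivals, $u_\ell'=-d_\ell(m)$. By Lemma~\ref{L4}, $m$ is integrable; since it decreases after the last arrival, it tends to $0$. So after time is rescaled by the factor $\nu_\ell$, tier $\ell$ satisfies the assumptions of Section~\ref{S5}. In the original time unit, Lemma~\ref{L2} bounds its cost by
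\[
c\Big(L+\frac{n_\ell}{LM}\Big)\int\Big(u_\ell+\frac{d_\ell(m)}{\nu_\ell}\Big)+cM\int\frac{d_\ell(m)}{S_\ell-d_\ell(m)} .
\]
Choose $L=\Lambda^{1/3}$ and $M=\Lambda^{1/3}\theta_\ell$. The definition of $\theta_\ell$ gives $M\ge n_\ell^{1/3}\ge1$ and $n_\ell/(LM)\le\Lambda^{1/3}$. So the cost of tier $\ell$ is at most
\[
c\Lambda^{1/3}\int\big(u_\ell+g_\ell(d_\ell(m))\big).
\]
Sum over $\ell$, use $\sum_\ell u_\ell=m$ and $\sum_\ell g_\ell(d_\ell(m))\le m$, and apply Lemma~\ref{L4}.
\end{proof}

\begin{corollary}\label{Cor}
(a) For arbitrary holding costs, let $\kappa=\max_iC_i/\min_iC_i$. Then $J^{\rm tier}(\bt)\le c\kappa\Lambda^{1/3}\OPT^{\rm h}_\varepsilon(\bt)$.

(b) Let the arrivals form any process that is independent of the clocks, and let each mBS serve its users in order of arrival. For every $k$, the mean delay of the first $k$ users under the tiered policy is at most $c\Lambda^{1/3}$ times that under any association policy for the slower network. The same holds for the upper limits as $k\to\infty$.
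\end{corollary}
\begin{proof}
For (a), replace the holding costs by $\max_iC_i$ for the tiered policy and by $\min_iC_i$ for the benchmark. For (b), note that later users do not affect the delays of the first $k$ users. Condition on the arrival process and apply Theorem~\ref{T1} to its first $k$ points.
\end{proof}

\section{Lower Bound for All Online Policies}\label{S7}
In this section, we show that the order $\Lambda^{1/3}$ cannot be improved. A burst of users is followed by a silence, and then by a long stream at nearly full load. When the rates are unequal, the best split of the burst depends on the length of the silence. A wrong split wastes capacity, and the stream preserves the resulting backlog.

Fix $\gamma\in(1,2]$. In this section, implicit constants may depend on $\gamma$. Let $n$ be large, and suppose that $\varepsilon\le1/(2n)$. The network has $2n$ \emph{main} mBSs, of which $n$ have rate $1$ and $n$ have rate $\gamma$. It also has $37$ \emph{reserve} mBSs of rate $1$. We choose the time unit so that these are the rates of the benchmark; those of the online policy are larger by the factor $1/(1-\varepsilon)\le1+2\varepsilon$. Put
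\[
S=(1+\gamma)n\le3n,\qquad h=n^{2/3},\qquad\tau_s=h+s\sqrt h\quad(s\in\{0,1\}).
\]
Note that $n\sqrt h=h^2$. A burst of $\lceil Sh\rceil$ users arrives at time $0$, and no further user arrives up to time $\tau_s$.

Let $G$ be a standard normal random variable, and define
\[
\varphi_r(z)=\Ex(z-\sqrt r\,G)^+,\qquad F_s(z)=\varphi_1(z-s)+\varphi_\gamma(-z-\gamma s).
\]
The function $F_s$ is strictly convex and tends to infinity as $|z|\to\infty$. Its minimizer $z_s$ satisfies
\begin{equation}\label{foc}
z_s-s=\frac{-z_s-\gamma s}{\sqrt\gamma},\qquad\text{i.e.,}\qquad z_s=s\,\frac{\sqrt\gamma-\gamma}{1+\sqrt\gamma}.
\end{equation}
Since $z_0\ne z_1$, there is $\eta=\eta(\gamma)\in(0,1]$ such that
\begin{equation}\label{gap}
\max_{s\in\{0,1\}}\big(F_s(z)-F_s(z_s)\big)\ge2\eta\qquad\text{for all real }z .
\end{equation}

The benchmark knows $s$. Up to rounding, it gives $h+z_s\sqrt h$ users to each main mBS of rate $1$, and $\gamma h-z_s\sqrt h$ users to each main mBS of rate $\gamma$. Let $N^*$ denote its backlog, and $N$ that of the online policy.

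\begin{lemma}\label{L5}
For all sufficiently large $n$, depending only on $\gamma$, and every online policy, there is $s\in\{0,1\}$ such that
\[
\Ex N(\tau_s)\ge\Ex N^*(\tau_s)+\eta h^2 .
\]
\end{lemma}
\begin{proof}
Let $r\in\{1,\gamma\}$, and let $P$ be Poisson with mean $r\tau_s$ or $r\tau_s/(1-\varepsilon)$. Since $\varepsilon h\to0$, the variable $(P-rh)/\sqrt h$ converges in law to $rs+\sqrt rG$, and it has bounded second moments. So expectations of $1$-Lipschitz functions converge uniformly. In particular, uniformly in real $x$,
\begin{equation}\label{clt}
\Ex(x-P)^+=\sqrt h\,\Big[\varphi_r\Big(\frac{x-rh}{\sqrt h}-rs\Big)+o(1)\Big].
\end{equation}
Therefore, $\Ex N^*(\tau_s)=h^2(F_s(z_s)+o(1))$.

The law of the online split of the burst does not depend on $s$. Move all the users that it places at reserve mBSs to one main mBS. This increases the backlog at $\tau_s$ by at most the number of rings of the reserve clocks, whose mean is $O(h)$. After the move, write the expected average allocation to the main mBSs of rate $1$ as $h+z\sqrt h$. The corresponding average for rate $\gamma$ is at least $\gamma h-z\sqrt h$. The left side of \eqref{clt} is convex and nondecreasing in $x$, so Jensen's inequality gives
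\[
\Ex N(\tau_s)\ge h^2\big(F_s(z)-o(1)\big).
\]
Now apply \eqref{gap}.
\end{proof}

Fix this $s$ and write $\tau=\tau_s$. We next define the stream. Suppose that the benchmark receives no users after the burst. Let $T_i$ be the first time, not before $\tau$, at which its main mBS $i$ has at most two users. Put
\[
\Phi(t)=\sum_{i\text{ main}}r_i\one\{T_i\le t\},\qquad\lambda(t)=\Ex\Phi(t),
\]
where $r_i\in\{1,\gamma\}$ are the benchmark's rates. The stream is an independent Poisson process on $(\tau,\tau+h^2]$, with the deterministic rate $\lambda(t)$.

We need three properties of $\lambda$. First,
\begin{equation}\label{deficit}
\int_\tau^\infty(S-\lambda)\,dt=\sum_ir_i\Ex(T_i-\tau)=\sum_i\Ex(X^i(\tau)-2)^+\le\Ex N^*(\tau),
\end{equation}
where the sums are over the benchmark's main mBSs. Second, by \eqref{foc}, each of these is empty at $\tau$ with probability tending to $\Pr(G\ge z_s-s)\ge1/2$. So for large $n$,
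\begin{equation}\label{lamlow}
\lambda(t)\ge3n/4\qquad(t\ge\tau).
\end{equation}
Third, $\Ex X^i(\tau)^4=O(h^2)$. Given $X^i(\tau)$, the time $T_i-\tau$ is a sum of at most $X^i(\tau)$ independent exponential variables of rate at least $1$. So $\Ex(T_i-\tau)^4=O(h^2)$. As the $T_i$ are independent, $\operatorname{Var}\Phi(\tau+t)=O(n\min\{1,h^2/t^4\})$. By Minkowski's inequality,
\begin{equation}\label{fluct}
\Big\|\int_\tau^\infty|\lambda-\Phi|\,dt\Big\|_{L^2}=O(\sqrt{nh})=O(n).
\end{equation}

\begin{lemma}\label{L6}
The benchmark can serve the burst and the stream, without handovers, at expected cost $O(nh^2)$.
\end{lemma}
\begin{proof}
The benchmark sends a user of the stream to an empty main mBS if there is one. Failing that, it uses a main mBS with exactly one user. Failing that, it uses a uniformly random reserve mBS.

Under this rule, main mBS $i$ receives no users of the stream before $T_i$, and holds at most two users afterwards. So $\Phi(t)$ is the total rate of the main mBSs that hold at most two users. Each main mBS costs $O(h^2)$ for its share of the burst, and $O(h^2)$ for the stream. It remains to bound the cost of one reserve mBS, whose queue length we denote by $Y$.

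Let $V=\sum_{i\text{ main}}(2-X^i)^+$, and let $V_0\le2n$ be the number of empty main mBSs. Define
\[
f(v)=\frac2n\big((n/4-v)^+\big)^2,\qquad\chi=-f'(V)=(1-4V/n)^+,\qquad
\Xi=37Y+f(V)+\frac{4V_0^2}{n}.
\]
We bound the drift of $\Xi$ during the stream. We have $f(V\pm1)-f(V)\le\mp\chi+2/n$. If $V>0$, an arrival decreases $V$ by one. If $V=0$, it increases $37Y$ by $1=\chi$ on average. Departures increase $V$ by one at a rate between $\Phi-2V_0$ and $\Phi$. So the drift of $37Y+f(V)$ is at most
\[
\chi(\lambda-\Phi+2V_0)+12-37\cdot\one\{Y>0\}.
\]

Let $\Phi_1\le\min\{\Phi,2V\}$ be the total rate of the main mBSs with exactly one user. The drift of $4V_0^2/n$ is at most
\[
\frac{8V_0}{n}(\Phi_1-\lambda)+24 .
\]
If $\chi>0$, then $\Phi_1\le n/2$, and by \eqref{lamlow} this is at most $-2V_0+24$. If $\chi=0$, we bound it by $16|\lambda-\Phi|+24$. In both cases, the drift of $\Xi$ is at most
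\[
16|\lambda-\Phi|+36-37\cdot\one\{Y>0\}.
\]

Let
\[
\widetilde\Xi(t)=\Xi(t)-17n-16\int_\tau^t|\lambda-\Phi| .
\]
Since $f(V)+4V_0^2/n\le17n$, we have $\widetilde\Xi(\tau)\le0$. For the same reason, $\widetilde\Xi>0$ implies $Y>0$, and then the drift of $\widetilde\Xi$ is at most $-1$. The jumps of $\widetilde\Xi$ are bounded by an absolute constant and have total rate $O(n)$. So the drift of $(\widetilde\Xi^+)^2$ is at most $-2\widetilde\Xi^++O(n)$, which gives
\[
\Ex\big(\widetilde\Xi^+(\tau+h^2)\big)^2+2\,\Ex\int_\tau^{\tau+h^2}\widetilde\Xi^+\,dt=O(nh^2).
\]
Since $Y\le\Xi$, this and \eqref{fluct} yield
\[
\Ex\int_\tau^{\tau+h^2}Y\,dt=O(nh^2),\qquad\Ex Y(\tau+h^2)^2=O(nh^2+n^2)=O(nh^2).
\]
Emptying a unit-rate queue of length $y$ costs $y(y+1)/2$. So the cost incurred after the stream is also $O(nh^2)$.
\end{proof}

\begin{theorem}\label{T2}
For every $\gamma\in(1,2]$, there is $c_\gamma>0$ with the following property. For every $K\ge1$ and $\varepsilon\in[0,1/2]$, there is a network with at most $K$ mBSs, equal holding costs, and all rates in $\{1,\gamma\}$, on which every online policy, randomized or not, has competitive ratio at least $c_\gamma\Lambda^{1/3}$.
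\end{theorem}
\begin{proof}
One mBS and one user give the ratio $1-\varepsilon\ge1/2$. So we may assume that $\Lambda$ is large in terms of $\gamma$. Use the above network with $n=\lfloor(\Lambda-37)/2\rfloor$. It has at most $K$ mBSs, and $\varepsilon\le1/(2n)$.

Given an online policy, choose $s$ by Lemma~\ref{L5}. The total service rate of the online policy is at most $(1+2\varepsilon)(S+37)\le S+77$. So for $0\le t\le h^2$, Lemma~\ref{L5} and \eqref{deficit} give
\[
\Ex N(\tau+t)\ge\Ex N(\tau)-\int_\tau^{\tau+t}(S-\lambda)-77t\ge\eta h^2-77t .
\]
Hence, its cost, averaged over the stream, is at least $\eta^2h^4/154$. By Lemma~\ref{L6}, the average of $\OPT_\varepsilon$ over the stream is $O(nh^2)$. The competitive ratio is at least the quotient of these averages, which is $\Omega(h^2/n)=\Omega(n^{1/3})=\Omega(\Lambda^{1/3})$.
\end{proof}

\section{Comparison with Other Policies}\label{S8}
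In this section, $\varepsilon=0$. We consider the six policies simulated in~\cite{SBK}. Apart from the throughput based policy, they are as follows:
\begin{itemize}
\item The load based policy minimizes $X^i$.
\item The signal to noise ratio (SNR) based policy maximizes $r_i$.
\item The mixed policy maximizes $0.2r_i+r_i/(X^i+1)$.
\item The random policy chooses an mBS uniformly.
\item The Whittle index policy, designed for Poisson arrivals of a fixed rate $p>0$, minimizes $W_i(X^i)$, where
\end{itemize}
\begin{equation}\label{index}
W_i(x)=C_i\sum_{k=0}^x(x+1-k)(p/r_i)^{k+1}.
\end{equation}
Formula \eqref{index} is the standard continuous-time index~\cite{NM,Argon}. It is the tax per unit of non-admitting time at which an M/M/1 queue has the same average cost with buffer sizes $x$ and $x+1$.

\begin{lemma}\label{L7}
Let $K=2$, with arbitrary positive holding costs. Let $x_i(B)$ be the expected number of users that an online policy assigns to mBS $i$ out of a burst of $B$ users at time $0$. If the policy has a finite competitive ratio, then $x_i(B)/B\to r_i/(r_1+r_2)$ as $B\to\infty$.
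\end{lemma}
\begin{proof}
Let $S=r_1+r_2$. If the conclusion fails, there are $i$ and $\delta>0$ such that $x_i(B)\ge(r_i/S+\delta)B$ for infinitely many $B$. For such $B$, the expected backlog at time $B/S$ is at least $\delta B$. From that time, let users arrive as a Poisson process of rate $S$ for a duration $B^{3/2}$. The expected backlog cannot decrease during this period, so the cost is $\Omega(B^{5/2})$.

The benchmark splits the burst in proportion to the rates, and sends each later user to mBS $j$ with probability $r_j/S$. Then $\Ex(X^j)^2=O(B)$ at time $B/S$, and afterwards $(X^j)^2$ has drift at most $2r_j$. So $\Ex(X^j)^2=O(B^{3/2})$ during the stream, and the total cost is $O(B^2+B^{9/4})$. The ratio is therefore unbounded.
\end{proof}

\begin{theorem}\label{T3}
Let $\varepsilon=0$.
\begin{enumerate}
\item[(a)] Let $K=2$, $r_1>r_2$ and $C_1=C_2$. The load based, SNR based, mixed and random policies have infinite competitive ratio. So does the Whittle index policy, for every $p\in(0,r_2)$.
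\item[(b)] For every $K\ge3$, there is a network with $K$ mBSs and equal holding costs on which the throughput based policy has competitive ratio $\Omega(K)$.
\item[(c)] Let $K=2$, $r_1=r_2=1$, $C_1=1$ and $C_2=\kappa\ge1$. Every online policy has competitive ratio at least $\kappa/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The limiting fraction of a large burst that is sent to mBS $1$ is $1/2$ for the load based and random policies. It is $1$ for the SNR based and mixed policies. By \eqref{index}, $W_i(x)\sim C_ipx/(r_i-p)$ as $x\to\infty$, so the fraction is $(r_1-p)/(r_1+r_2-2p)$ for the Whittle index policy. None of these equals $r_1/(r_1+r_2)$. Apply Lemma~\ref{L7}.

(b) Let $n=K-1$ and $r_1=1$, and let the other rates be $2/n^2$. Use Poisson arrivals of rate $1$ on $[0,T]$. The policy chooses mBS $1$ whenever $X^1+1<n^2/2$. So $X^1$ dominates a birth-death chain with unit rates on $\{0,\ldots,\lceil n^2/2\rceil-1\}$, whose stationary mean is at least $(n^2-2)/4$.

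The benchmark sends a user to each slow mBS with probability $1/n^2$, and to mBS $1$ otherwise. This gives stable M/M/1 queues with total stationary mean $2n-1$, and the cost of emptying them after time $T$ is bounded in $T$. Letting $T\to\infty$ gives a ratio of at least $(n^2-2)/(8n)$.

(c) If the ratio is finite, then $x_2(B)\sim B/2$ by Lemma~\ref{L7}. So the burst alone costs at least $\kappa x_2(B)^2/2\sim\kappa B^2/8$. Sending all of it to mBS $1$ costs $B(B+1)/2$.
\end{proof}

The condition $p<r_2$ in part (a) is the continuous-time form of the stability assumption made in~\cite{SBK}.

\section{Conclusions}\label{S9}
For mean delay in a network of exponential BSs, we showed that the worst-case price of not knowing future arrivals is $\Theta(\min\{K,1/\varepsilon\}^{1/3})$. A policy with one counter and no handovers attains this order, and the throughput based policy attains it when the rates are within a factor of two. Any fixed amount of spare capacity thus gives a guarantee that is independent of the number of BSs, their rates and the traffic.

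When the holding costs may differ by a factor $\kappa$, and $K\ge2$ and $\varepsilon=0$, our results place the worst-case price between $\Omega(\kappa+K^{1/3})$ and $O(\kappa K^{1/3})$. These bounds are tight in each parameter when the other is fixed. We have not determined the joint dependence.

\end{document}
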